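# How Well Can Artificial Samples Approximate the Hinge Risk in Anomaly Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalies can be detected by training a support vector machine to separate the data from artificial samples of a known reference distribution. These samples serve to approximate an integral of the hinge loss. Steinwart, Hush and Scovel (2005) drew them at random, because they knew of no efficient deterministic choice for this non-smooth integrand. We determine how well $m$ weighted points can approximate the integral uniformly over the unit ball of the kernel space. For Sobolev kernels of order $s>d/2$ on $[0,1]^d$, $d\ge2$, and the worst reference distribution with density at most a given $D>1$, the optimal error has order $m^{-\alpha/d}$, where
$$\alpha=\min\Big\{s,\ \frac{d+3}{2}-\frac{d-1}{2s-1}\Big\}.$$
The bounds match up to constants, except for a logarithmic factor at the one value of $s$ where the two terms agree. For a fixed Gaussian kernel and any density bounded above and away from zero, the optimal error is $m^{-1/2-3/(2d)+o(1)}$. Finally, for $d=2$ and $s>6$ we show that the uniform distribution has optimal error $m^{-5/4+o(1)}$, which is polynomially smaller than the worst case.

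**Keywords:** anomaly detection, density levels, SVMs, quadrature, lower bounds

## 1. Introduction

In density based anomaly detection an observation is called anomalous if the density of the data, taken with respect to a known reference distribution $\mu$, is at most a given level $\rho$. Steinwart et al. (2005) showed that finding this region is a classification problem in which the negative class has distribution $\mu$. From this they derived a support vector machine for density level detection, the DLD-SVM. Its objective contains the $\mu$-integral of the hinge loss, which has to be replaced by a finite sum before the machine can be trained.

The points of this sum are the artificial samples, and each of them adds a variable to the dual problem. Steinwart et al. (2005, Section 3) remark that deterministic methods would choose the points efficiently for a smooth integrand, but that they know of no such method for the hinge loss. They therefore use $m$ independent samples, which gives an error of order $m^{-1/2}$. We ask how far this can be improved. Since the decision function is selected after the points, we measure the error uniformly over a ball of the reproducing kernel Hilbert space (RKHS).

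Two neighbouring problems are well understood. Without the kink, the optimal error on a Sobolev ball of order $s$ is $m^{-s/d}$ (see e.g. Novak, 1988). With the kink, but for linear functions only, one obtains the problem of approximating zonoids by zonotopes. On the $d$-sphere its optimal error is $m^{-1/2-3/(2d)}$, and the uniform distribution is a worst case. The lower bound is due to Bourgain et al. (1989), and the upper bound to Bourgain and Lindenstrauss (1988), Matoušek (1996) and, in its final form, Siegel (2023). These papers are the closest to ours.

Less is known when the kink ranges over an infinite-dimensional family of surfaces. The question then amounts to discretizing the $L_1$-norm on a function class. Temlyakov (2019) bounds this error from below by that of linear integration, and the general upper bounds of Kosov and Temlyakov (2023) do not go below $m^{-1/2}$. The dimension-free sampling bounds of Alishahi et al. (2026) also have the Monte Carlo dependence on the accuracy. Truncation theorems for Besov spaces (Bourdaud and Meyer, 1991) yield the rate $m^{-s/d}$ for $d=2$ and $s<2$. We are not aware of a sharp result for Sobolev kernels in dimension $d\ge2$ beyond this range.

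We find the optimal exponent, in the worst case over bounded densities on the cube, for all $d\ge2$ and $s>d/2$. There is a critical smoothness
$$s^*:=\frac{d+4+\sqrt{(d-2)^2+8}}{4}.$$
Below $s^*$ the kink costs nothing, and the rate is that of linear integration. This covers the Laplace kernel, which has $s=(d+1)/2$. Above $s^*$ the rate is polynomially slower than in *both* neighbouring problems. The new lower bound requires a non-uniform reference distribution, and this cannot be avoided in general: in the plane, for $s>6$, we construct plans for the uniform distribution that beat it.

## 2. Choosing Artificial Samples is a Quadrature Problem

Throughout, $d\ge2$, $X:=[0,1]^d$ and $t_+:=\max\{t,0\}$. For $s>d/2$ let $H^s$ be the Sobolev space on $\mathbb R^d$ with $\|g\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat g|^2$. It is the RKHS of a Matérn kernel. The RKHS of the Gaussian kernel $\exp(-\sigma^2|x-x'|^2)$ is denoted by $H_\sigma$. We write $\mu(u):=\int u\,d\mu$. Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, the kernel and the stated bounds on the density of $\mu$. Four standard facts, (A1)–(A4), are recalled in Appendix A.

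**Definition 1** *A sampling plan of size $m$ is a functional $\nu(u)=\sum_{j=1}^m w_ju(x'_j)$ with $x'_j\in X$ and $w_j\in\mathbb R$. It is positive if the weights are non-negative and sum to one. For an RKHS $H$ let $\mathcal F:=\{g+b:\|g\|_H\le1,\ b\in\mathbb R\}$, and define*
$$\operatorname{err}(\nu):=\sup_{f\in\mathcal F}|\mu(f_+)-\nu(f_+)|,\qquad e_m(H,\mu):=\inf_{\nu\text{ of size }m}\operatorname{err}(\nu).$$

Given data $x_1,\dots,x_n$ and $\lambda,\rho>0$, the DLD-SVM with offset minimizes
$$J_\mu(g,b):=\lambda\|g\|_H^2+\frac1{(1+\rho)n}\sum_{i=1}^n(1-g(x_i)-b)_++\frac{\rho}{1+\rho}\,\mu\big((1+g+b)_+\big).$$
The next proposition shows that $\operatorname{err}(\nu)$ is exactly the price of replacing $\mu$ by $\nu$ in this objective.

**Proposition 2** *For every plan $\nu$ and $R>0$,*
$$\sup_{\|g\|_H\le R,\ b\in\mathbb R}|J_\mu(g,b)-J_\nu(g,b)|=\frac{\rho R}{1+\rho}\operatorname{err}(\nu).$$
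*If $\nu$ is positive and $(g,b)$ minimizes $J_\nu$, then $J_\mu(g,b)\le\inf J_\mu+2\lambda^{-1/2}\operatorname{err}(\nu)$.*

**Proof** The identity follows from $(1+g+b)_+=R\,(g/R+(1+b)/R)_+$. For positive $\nu$ both objectives equal one at $(0,0)$ and exceed one when $\|g\|_H>\lambda^{-1/2}$. Hence we can apply the identity twice with $R=\lambda^{-1/2}$. ∎

To state the main result we write
$$\beta:=\frac{d+3}2-\frac{d-1}{2s-1},\qquad\alpha:=\min\{s,\beta\}.$$
Solving a quadratic inequality shows that, for $s>d/2$, we have $s\le\beta$ if and only if $s\le s^*$. Note that $s^*>2$.

**Theorem 3** *Let $s>d/2$ and $D>1$, and let $\mathcal M_D$ be the set of distributions on $X$ with Lebesgue density at most $D$. Then for all $m\ge2$,*
$$m^{-\alpha/d}\ \lesssim\ \sup_{\mu\in\mathcal M_D}e_m(H^s,\mu)\ \lesssim\ \begin{cases}m^{-\alpha/d},&s\ne s^*,\\ m^{-\alpha/d}\log m,&s=s^*.\end{cases}$$
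*The upper bound is attained by positive plans.*

The upper bound is Theorem 8, and the lower bound for $s>s^*$ is Theorem 11. For $s\le s^*$ it follows from the next proposition, which transfers the two classical lower bounds to our setting. For the second one we use the Radon transform as in Mao et al. (2024).

**Proposition 4** *If $\mu$ has a density bounded away from zero on $X$, then*
$$e_m(H^s,\mu)\gtrsim m^{-\min\{s,(d+3)/2\}/d},\qquad e_m(H_\sigma,\mu)\gtrsim m^{-(d+3)/(2d)}.$$

**Proof** Fix a plan $\nu$ and put $\tau:=\mu-\nu$. Divide $X$ into at least $2m$ cubes of side $\delta\asymp m^{-1/d}$. Place a rescaled non-negative smooth bump in each cube whose interior contains no point of the plan, and call the sum $u$. Then $\tau(u_+)\gtrsim1$, and $\|u\|_{H^t}\lesssim\delta^{-t}$ by (A2). This gives $\operatorname{err}(\nu)\gtrsim\delta^s$ for $H^s$.

Next let $\phi(x):=\exp(-\sigma^2|x|^2)$, with $\sigma=1$ in the Sobolev case. For unit vectors $\theta$ and $|t|\le\sqrt d+1$ the functions $(\theta\cdot x-t)\phi(x)$ are bounded in either RKHS. Hence $|\tau((\theta\cdot x-t)_+\phi)|\lesssim\operatorname{err}(\nu)$. Fourier inversion in polar coordinates gives
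$$u(x)=\int_{S^{d-1}}u_\theta(\theta\cdot x)\,d\theta,\qquad\hat u_\theta(\omega)=c_d|\omega|^{d-1}\hat u(\omega\theta),\tag{1}$$
and Plancherel's theorem shows $\int\|u_\theta\|^2_{H^2(\mathbb R)}d\theta\lesssim\|u\|^2_{H^{(d+3)/2}}$. By Taylor's formula, $u_\theta$ agrees on $[-\sqrt d,\sqrt d]$ with a signed mixture of the functions $(\cdot-t)_+$, $|t|\le\sqrt d+1$, of total variation $\lesssim\|u_\theta\|_{H^2}$. Therefore $1\lesssim\tau(u\phi)\lesssim\delta^{-(d+3)/2}\operatorname{err}(\nu)$. ∎

The space $H_\sigma$ embeds continuously into every $H^s$, and $\alpha\to(d+3)/2$ as $s\to\infty$. We thus obtain the exponent for the kernel used by Steinwart et al. (2005).

**Corollary 5** *If $\mu$ has a density bounded above and away from zero on $X$, then $e_m(H_\sigma,\mu)=m^{-1/2-3/(2d)+o(1)}$ for every fixed $\sigma>0$.*

In this case $n^{d/(d+3)+o(1)}$ well-chosen points are necessary and sufficient for the accuracy $n^{-1/2}$ of $n$ independent artificial samples.

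## 3. A Sampling Plan for Bounded Densities

Let $H=H^s$, and let $\mathcal P$ be the space of polynomials of degree at most $\lfloor s\rfloor$. All cubes are closed and axis-parallel, and $\|\cdot\|_B$ is the supremum norm on a cube $B$. For $f\in\mathcal F$ let $p_B\in\mathcal P$ be a best uniform approximation of $f$ on $B$, and put
$$a_B:=\|f-p_B\|_B,\qquad o_B:=\operatorname{osc}_Bf:=\max_Bf-\min_Bf.$$
Then $a_B\le o_B/2$ and $\operatorname{osc}_Bp_B\le2o_B$. For any family of non-overlapping cubes of side $\ell$ in $X$, (A1) and the Cauchy–Schwarz inequality give
$$\sum_Ba_B^2\lesssim\ell^{2s-d},\qquad\sum_Ba_B\lesssim\ell^{s-d}.\tag{2}$$

We call $B$ *crossed* if $f$ has a zero in $B$. Every cube may be crossed, but the following lemma shows that few are crossed steeply. It is in the spirit of the quantitative Sard theorem (see Yomdin and Comte, 2004) and is proved in Appendix B.

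**Lemma 6** *Let $f\in\mathcal F$, and consider a family of non-overlapping cubes of side $\ell$ in $X$.*

*i) If $s\ge2$, then for all $G>0$,*
$$\#\{B\text{ crossed}:o_B\ge\ell G\}\lesssim\ell^{1-d}G^{-1/(s-1)},\qquad\sum_{B\text{ crossed}}o_B^2\lesssim\ell^{3-d}.$$

*ii) If $s<2$ and the cubes are dyadic, then $\sum_{B\text{ crossed}}o_B\lesssim\ell^{s-d}$.*

Our plan will integrate polynomials exactly on small cubes and make the remaining errors independent. The next proposition bounds their sum.

**Proposition 7** *For every dyadic cube $A\subset X$ of side $\delta$, let $\tau_A$ be a signed measure on $A$ that has total variation at most one and vanishes on $\mathcal P$. For independent uniform signs $\zeta_A$ and $s\ne s^*$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_A\zeta_A\tau_A(f_+)\Big|\lesssim\delta^{\alpha-d}.$$
*For $s=s^*$ the bound holds with an additional factor $\log(2/\delta)$.*

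**Proof** We have
$$|\tau_A(f_+)|\le o_A\ \text{ if $A$ is crossed},\qquad|\tau_A(f_+)|\le a_A\ \text{ otherwise}.\tag{3}$$
For $s<2$ the assertion follows from (2) and Lemma 6 ii). Let $s\ge2$. We construct Euclidean nets for the set of vectors $v(f):=(\tau_A(f_+))_A$. By (2), (3) and Lemma 6 i),
$$|v(f)|\lesssim\delta^{(3-d)/2}.\tag{4}$$

*Step 1: passing to polynomials.* For a dyadic cube $B$ of side $\ell\ge\delta$ and $p\in\mathcal P$, write $v_B(p):=(\tau_A(p_+))_{A\subset B}$. A coordinate vanishes unless $p\neq0$ and $p$ has a zero in $A$. By (A3) this leaves $O((\ell/\delta)^{d-1})$ coordinates, each of size $O((\delta/\ell)\operatorname{osc}_Bp)$. Hence
$$|v_B(p)-v_B(q)|^2\lesssim(\ell/\delta)^{d-1}\|p-q\|_B^2,\qquad|v_B(p)|^2\lesssim(\ell/\delta)^{d-3}(\operatorname{osc}_Bp)^2.\tag{5}$$
Let $v^\ell(f)$ consist of the blocks $v_B(p_B)$ for the dyadic cubes of side $\ell$, and put $\eta_\ell:=\delta^{(1-d)/2}\ell^{s-1/2}$. From (2) and (5) we get $|v(f)-v^\delta(f)|\lesssim\eta_\delta$ and $|v^\ell(f)-v^{2\ell}(f)|\lesssim\eta_\ell$. Summing over scales gives $|v(f)-v^\ell(f)|\lesssim\eta_\ell$.

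*Step 2: discarding most blocks.* Let $\ell$ be dyadic with $\delta\le\ell\le\delta^{2/(2s-1)}$, and define $L\in[\ell,1]$ by
$$\delta^2L^{2s-3}=\ell^{2s-1}.$$
Let $\mathcal Z$ be the set of crossed dyadic cubes of side $\ell$ with $o_B\ge\ell L^{s-1}$. We claim that setting all other blocks to zero changes $v^\ell(f)$ by $O(\eta_\ell)$.

If $B$ is not crossed, one of $p_B\pm a_B$ has no zero in $B$. By (5) and (2), these blocks have total squared norm $O(\eta_\ell^2)$. For the crossed cubes outside $\mathcal Z$, Lemma 6 i) with $G=2^{-i}L^{s-1}$, $i\ge1$, gives $\sum o_B^2\lesssim\ell^{3-d}L^{2s-3}$. By (5), their blocks have total squared norm $\lesssim\delta^{3-d}L^{2s-3}=\eta_\ell^2$.

*Step 3: encoding the remaining blocks.* Consider the tree formed by $\mathcal Z$ and its dyadic ancestors. Put $k:=\ell^{1-d}/L\ge1$ and $\gamma:=d-1-1/(s-1)\ge0$. A node of side $2^i\ell$ is crossed and has oscillation at least $\ell L^{s-1}$. By Lemma 6 i) and the trivial bound $(2^i\ell)^{-d}$, the number of such nodes is at most
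$$k_i:=Ck\min\{2^{-i\gamma},\,2^{-id}L/\ell\}.$$
Let $K_\ell:=\sum_{i\ge0}(i+1)k_i$. If $\gamma>0$, then $K_\ell\lesssim k$. If $\gamma=0$, which happens only for $d=s=2$, then $K_\ell\lesssim k\log^2(2L/\ell)$. A rooted tree is specified by listing the children of each node, so at most $\exp(CK_\ell)$ trees occur.

Fix a non-empty tree. For a node $B$ let $u_B$ be $p_B$ minus the polynomial of its parent, and let $u_X:=p_X$. The nodes of side $2^i\ell$ satisfy
$$\Big(\sum\|u_B\|_B^2\Big)^{1/2}\lesssim(2^i\ell)^{s-d/2}.$$
This follows from (2), and for the root from the fact that $f$ has a zero. Approximate this vector of polynomials, in the displayed norm, to within $2^{-i(1+d/2)}\ell^{s-d/2}$. By a volume argument a net of size $\exp(C(i+1)k_i)$ suffices.

Adding the approximations along branches gives polynomials $\tilde p_B$, $B\in\mathcal Z$. A node of side $2^i\ell$ has at most $2^{id}$ leaves below it, so
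$$\Big(\sum_{B\in\mathcal Z}\|p_B-\tilde p_B\|_B^2\Big)^{1/2}\le2\ell^{s-d/2}.$$
By (5) and Steps 1 and 2, the set $\{v(f):f\in\mathcal F\}$ has a $C\eta_\ell$-net of size $\exp(CK_\ell)$.

*Step 4: chaining.* Write $v(f)$ as a telescoping sum of its approximations in these nets. By (4), the coarsest approximation has norm $O(\eta_\ell)$ for the largest admissible $\ell$. Apply $\mathbb E\max_{v\in V}|\langle\zeta,v\rangle|\le\max_V|v|\sqrt{2\log(2\#V)}$ to each term, and the Cauchy–Schwarz inequality to the remainder. The expectation in question is then
$$\lesssim\ \delta^{-d/2}\eta_\delta+\sum_\ell\eta_\ell\sqrt{K_\ell}.$$
The first term equals $\delta^{s-d}$. For fixed $\delta$, the quantity $\eta_\ell\sqrt k$ is proportional to a power of $\ell$ whose exponent depends only on $s$ and $d$. It equals $\delta^{s-d}$ at $\ell=\delta$ and $\delta^{\beta-d}$ at $\ell=\delta^{2/(2s-1)}$. Hence the sum is geometric unless $s=s^*$, when it has $O(\log(2/\delta))$ terms of the same order. For $d=s=2$ the terms are $O((\delta/\ell)^{1/2}\log(2\ell/\delta))$, so the sum is bounded, as required. ∎

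We now build the plan. Randomizing local rules while keeping them exact on polynomials is an idea of Haber (1969); see also Bourgain and Lindenstrauss (1988).

**Theorem 8** *For every $s>d/2$, $\mu\in\mathcal M_D$ and $m\ge2$ there is a positive plan of size $m$ that satisfies the upper bound of Theorem 3.*

**Proof** For bounded $m$ a single point suffices. Otherwise choose a dyadic $\delta\asymp m^{-1/d}$ with $\delta^{-d}\dim\mathcal P\le m$. Since $\mathcal F$ is equicontinuous, we can replace the restriction of $\mu$ to each cube $A$ of side $\delta$ by a finitely supported measure $\mu_A$ on $A$ of the same mass, at a total cost of at most $\delta^s$.

The non-negative measures on the support of $\mu_A$ that agree with $\mu_A$ on $\mathcal P$ form a polytope. Its vertices have at most $\dim\mathcal P$ atoms. Choose independent random vertices $\nu_A$ with $\mathbb E\nu_A=\mu_A$, and let $\nu:=\sum_A\nu_A$. If $\nu'_A$ are independent copies, symmetrization gives
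$$\mathbb E\operatorname{err}(\nu)\le\delta^s+\mathbb E\sup_{f\in\mathcal F}\Big|\sum_A\zeta_A(\nu_A-\nu'_A)(f_+)\Big|.$$
Now apply Proposition 7 conditionally, with $\tau_A:=(\nu_A-\nu'_A)/(2D\delta^d)$. ∎

The plan does not depend on the data, on $\lambda$ or on $\rho$. In the dual problem its weights only change the box constraints.

## 4. No Sampling Plan Does Better in the Worst Case

In this section $H=H^s$ with $s>s^*$. A function of bounded norm can bend a hyperplane by a distance $\delta$, independently on patches of side $\delta^{2/(2s-1)}$. A good plan must therefore have a small sum of *absolute* errors over the patches. We show that too few error patterns have this property to account for all densities.

We begin with a covering estimate. It uses Maurey's argument (see Pisier, 1981) on several scales, as in Ball and Pajor (1990).

**Lemma 9** *Let $Z$ be a subset of the unit ball of $\mathbb R^N$ that has an $\eta$-net of size at most $C_0N\eta^{-d}$ for every $\eta\in(0,1]$. Then its closed absolutely convex hull can be covered by $\exp(N/16)$ balls of radius $C/\sqrt N$, where $C$ depends only on $C_0$ and $d$.*

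**Proof** Take $2^{-j}$-nets in $Z$, $j\ge0$, and link each point to a nearest point of the preceding net. This gives symmetric sets $Z_j$ of size $O(N2^{jd})$, with elements of norm at most $2^{1-j}$, such that the hull lies in the closure of $\sum_j\operatorname{conv}Z_j$.

Let $k_j:=\lfloor cN2^{-j}\rfloor$. If $k_j\ge1$, independent sampling shows that each point of $\operatorname{conv}Z_j$ is within $2^{1-j}/\sqrt{k_j}$ of an average of $k_j$ elements of $Z_j$. If $k_j=0$, we approximate by zero. In both cases the error is $O(2^{-j/2}(cN)^{-1/2})$, which is summable. The logarithm of the number of approximants is at most
$$\sum_j\log\binom{\#Z_j+k_j}{k_j}\le\sum_jcN2^{-j}\log\big(C2^{j(d+1)}/c\big),$$
and this is at most $N/16$ for small $c$. ∎

Next we construct the perturbations of the density. Fix a smooth radial function $\psi_0\ne0$ supported in the unit ball. By (1), $\psi_0(y)=\int_{S^{d-1}}\Phi(\theta\cdot y)\,d\theta$ for a smooth even function $\Phi$. The Fourier transforms of $\Phi''$ and $\Phi'''$ have two integrable derivatives, so
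$$|\Phi''(t)|+|\Phi'''(t)|\lesssim(1+|t|)^{-2}.\tag{6}$$
The function $U(y,v):=\int_{S^{d-1}}\Phi(\theta\cdot y+v)\,d\theta$ is even in $v$ and solves the wave equation $\partial_v^2U=\Delta_yU$ with initial data $(\psi_0,0)$. By finite speed of propagation, $U(y,v)=0$ for $|y|\ge1+|v|$. Hence
$$\psi:=2U(\cdot,1)-2U(\cdot,0)$$
is supported in the ball of radius $2$. Its Fourier transform is $2(\cos|\xi|-1)\hat\psi_0$, so $\psi\ne0$ and $\int\psi=0$.

For small $\delta$, divide $X$ into cubes $B$ of side $\ell\asymp\delta^{2/(2s-1)}$, and put $R:=\ell/\delta$. Then $R\to\infty$ as $\delta\to0$, and
$$\delta^\beta\asymp\delta^2R^{-(d-1)/2}.\tag{7}$$
Let $\chi_B$ be rescaled copies of one smooth function with values in $[0,1]$, such that $\chi_B$ is supported in the interior of $B$ and equals one on the concentric cube of side $\ell/2$. Let $I_B$ consist of the points $a\in5\delta\mathbb Z^d$ whose $2\delta$-ball lies in this smaller cube. The union $I$ of the sets $I_B$ has $N\asymp\delta^{-d}$ elements, and the functions $\psi_a:=\psi((\cdot-a)/\delta)$, $a\in I$, have disjoint supports.

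**Proposition 10** *There is $c>0$ such that the following holds for all small $\delta$. Let $\kappa>0$, let $w_0$ be fixed, and let $\mu$ be a random distribution with density $w_0+\kappa\sum_{a\in I}\zeta_a\psi_a$, where the $\zeta_a$ are independent uniform signs. With probability at least $1-\exp(-N/16)$, every plan of size at most $N/8$ has $\operatorname{err}(\nu)>c\kappa\delta^\beta$.*

**Proof** Let $\nu$ be such a plan and $\tau:=\mu-\nu$. For a unit vector $\theta$ and $t\in\mathbb R$ write $u(x):=\theta\cdot x-t$, and define
$$h_{B,\theta,t}:=(u+\delta\chi_B)_+-u_+-(u-\delta+\delta\chi_B)_++(u-\delta)_+.$$
This function vanishes outside $B\cap\{|u|\le\delta\}$. Call $(B,\theta,t)$ *active* if that set is non-empty. Then $|t|\le\sqrt d+1$, and for given $(\theta,t)$ only $O(\ell^{1-d})$ cubes are active.

The sum of $h_{B,\theta,t}$ over any set of active cubes is given by the same formula with $\sum\chi_B$ in place of $\chi_B$. By (A2), $\|\delta\sum\chi_B\|_{H^s}^2\lesssim\delta^2\ell^{1-2s}\lesssim1$, and $u$ agrees on $X$ with a function of bounded $H^s$-norm. Grouping the cubes by the sign of $\tau(h_{B,\theta,t})$, we obtain
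$$\sum_B|\tau(h_{B,\theta,t})|\lesssim\operatorname{err}(\nu).\tag{8}$$

We now recover the bumps from these test functions. Let $a\in I_B$, $y:=(x-a)/\delta$ and $v:=\chi_B(x)$. Two integrations by parts in $t$ give
$$\delta^{-2}\iint\Phi''\Big(\frac{t-\theta\cdot a}\delta\Big)h_{B,\theta,t}(x)\,dt\,d\theta=U(y,v)-U(y,0)-U(y,v-1)+U(y,-1).$$
The right side vanishes for $|y|\ge2$, while for $|y|<2$ we have $v=1$. It therefore equals $\psi_a(x)$ everywhere. Consequently
$$(\tau(\psi_a))_{a\in I}=\delta^{-2}\sum_B\iint\tau(h_{B,\theta,t})\,z_{B,\theta,t}\,dt\,d\theta,\tag{9}$$
where $z_{B,\theta,t}\in\mathbb R^I$ has the entries $\Phi''((t-\theta\cdot a)/\delta)$ for $a\in I_B$ and zero elsewhere.

A slab of width $\delta$ contains $O(R^{d-1})$ points of $I_B$, so (6) gives $|z_{B,\theta,t}|\lesssim R^{(d-1)/2}$. Parametrize the active triples by $B$, $\theta$ and $t_0:=t-\theta\cdot x_B$, where $x_B$ is the centre of $B$. Then $|t_0|\lesssim\ell$. For $\eta\le1$, changing $\theta$ by at most $\eta/R$ and $t_0$ by at most $\eta\delta$ changes $z_{B,\theta,t}$ by $O(\eta R^{(d-1)/2})$, again by (6). A grid of this mesh has $O(\ell^{-d}(R/\eta)^d)=O(N\eta^{-d})$ points. Thus the active vectors, divided by $CR^{(d-1)/2}$, form a set $Z$ as in Lemma 9.

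Suppose that $\operatorname{err}(\nu)\le c\kappa\delta^\beta$. By (7), (8) and (9), the vector with entries
$$Y_a:=\frac{\tau(\psi_a)}{\kappa\delta^d\|\psi\|_2^2}$$
lies in $CcN$ times the closed absolutely convex hull of $Z$. For small $c$ it is therefore within $\sqrt{N/8}$ of one of at most $\exp(N/16)$ vectors $Y^0$, which depend neither on $\zeta$ nor on $\nu$.

For at least $7N/8$ indices $a$ the support of $\psi_a$ contains no point of the plan. For these, $Y_a=\zeta_a+b_a$, where $b_a$ is a fixed number determined by $w_0$. Each such index with $\zeta_a\ne\operatorname{sign}(Y^0_a-b_a)$ contributes at least one to $|Y-Y^0|^2$. Hence $\zeta$ agrees with $\operatorname{sign}(Y^0-b)$ in at least $3N/4$ coordinates. By Hoeffding's inequality this has probability at most $\exp(-N/8)$ for each $Y^0$. A union bound finishes the proof. ∎

The following theorem completes the proof of Theorem 3. It also shows that, up to a logarithmic loss, one distribution is hard for all $m$.

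**Theorem 11** *Let $s>s^*$.*

*i) For every $m\ge1$ and $\kappa_0\in(0,1/2]$ there is a distribution $\mu$ with a smooth density $w$ such that $\|w-1\|_X\le\kappa_0$ and $e_m(H^s,\mu)\gtrsim\kappa_0m^{-\beta/d}$.*

*ii) There is a distribution $\mu$ with a continuous density between $1/2$ and $3/2$ such that $e_m(H^s,\mu)\gtrsim m^{-\beta/d}(\log m)^{-2}$ for all $m\ge2$.*

**Proof** For i), apply Proposition 10 with $w_0=1$, $\kappa=\kappa_0/\|\psi\|_\infty$, and $\delta\asymp m^{-1/d}$ so small that $N\ge8m$.

For ii), add to the uniform density independent perturbations at the scales $\delta_j=2^{-j}$, $j\ge j_0$, with amplitudes $\kappa_j=j^{-2}/(4\|\psi\|_\infty)$. The series converges uniformly and is bounded by $1/2$. Apply Proposition 10 at each scale, conditionally on the others. For large $j_0$ the failure probabilities sum to less than one, so some realization satisfies all the conclusions. Given $m$, use the first scale with $N\ge8m$. ∎

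**Remark 12** *Theorem 3 also holds for the discretization of the norm $\mu(|g|)$ over the unit ball of $H^s$. The upper bound follows from $|g|=g_++(-g)_+$. The lower bounds only use functions $f$ of bounded norm on $X$, and for these $2f_+=|f|+|f+C|-|C|$ with a large constant $C$.*

## 5. The Uniform Distribution on the Square is Easier

For $d=2$ and $s>s^*$, the worst-case exponent in Theorem 3 is $5/4-1/(4s-2)$. We now show that the uniform distribution reaches the limiting exponent $5/4$ at a finite smoothness.

A lattice is very accurate for most directions of a straight edge (see e.g. Beck and Chen, 1993). We use a different lattice in each small square, and choose the orientations so that no smooth curve is aligned with many of them. The orientations come from a random fractal that meets algebraic curves in small sets, an idea found in Shmerkin and Suomala (2018).

**Theorem 13** *Let $d=2$ and $s>6$, and let $\mu$ be uniform on $X$. For every $\varepsilon>0$ and $m\ge1$,*
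$$m^{-5/4}\lesssim e_m(H^s,\mu)\le C_\varepsilon m^{-5/4+\varepsilon}.$$
*The upper bound is attained by positive plans.*

**Proof** The lower bound is contained in Proposition 4. For the upper bound it suffices to find non-negative weights that work for all $f=g+b\in\mathcal F$ with $|b|\le C$. Indeed, the case $f=1$ then allows us to normalize the weights, after which the error is constant in $b$ on each side of $[-\|g\|_X,\|g\|_X]$. Since $s>6$, such $f$ have bounded derivatives up to order five. Summing Lemma 6 i) over dyadic $G\lesssim1$ gives
$$\sum_{B\text{ crossed}}o_B\lesssim1\tag{10}$$
for every family of equal non-overlapping squares in $X$.

Let $M$ be a large integer and $r:=M^{-J}$. Constants do not depend on $M$ unless we write $C_M$. We identify $\mathbb R^2$ with $\mathbb C$.

*Step 1: the orientations.* For a polynomial $q$ of degree at most four and $k\in\mathbb C\setminus\{0\}$, let
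$$\Gamma(q,k):=\{(x,t)\in\mathbb R^2\times\mathbb R:\ q(x)=0,\ \nabla q(x)\ne0,\ \nabla q(x)\parallel k(1+it)\}.$$
Each $x$ admits at most one $t$, so this semialgebraic set has dimension at most one. Let $C_1$ be the constant that appears in Step 4.

Divide $[0,1]^3$ into $M^3$ equal cubes, and select one in each vertical column, independently and uniformly. By (A3), any translated and dilated copy of any $\Gamma(q,k)$ comes within $C_1/M$ of $O(M)$ cubes, and only $M^{O(1)}$ different sets of cubes arise in this way. The number of selected cubes in such a set is a sum of independent indicators with mean $O(1)$. By Chernoff's bound we can fix a selection for which all these numbers are at most $C\log M$.

Repeat this selection inside each selected cube. This assigns to every $M$-adic square $B$ of side $\ell$ a cube $K_B=B\times[t_B,t_B+\ell]\subset[0,1]^3$, with $K_B\subset K_{B'}$ whenever $B\subset B'$.

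*Step 2: the plan.* Take a non-negative smooth partition of unity $(\chi_B)$ on the plane, indexed by the grid squares of side $r$. We choose it to consist of rescaled copies of one function, with $\chi_B$ supported inside the concentric square $2B$ of side $2r$.

For each $B\subset X$ that does not touch $\partial X$, let $\Lambda_B$ be the square lattice whose dual frequencies are
$$\xi_{B,k}:=r^{-2}k(1+it_B),\qquad k\in\mathbb Z^2.$$
Give $x\in\Lambda_B$ the weight $\operatorname{covol}(\Lambda_B)\chi_B(x)$. In total this uses $O(r^{-4})$ points.

The remaining part of $\mu$ lies within $2r$ of $\partial X$. Cover it by $O(r^{-4})$ dyadic squares of side $\asymp r^{5/2}$. On each use a non-negative rule with at most $\dim\mathcal P$ points that is exact on $\mathcal P$; it exists by Carathéodory's theorem. By (2), (3) and (10), this part has error $O(r^5)$.

*Step 3: Fourier estimates.* For every $M$-adic square $B$ let $q_B$ be the Taylor polynomial of $f$ of degree four at the centre of $B$. In this step $B$ ranges over the squares that carry a lattice. Replacing $\chi_Bf_+$ by $u_B:=\chi_B(q_B)_+$ costs $O(r^5)$ in total.

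The periodic function $y\mapsto\operatorname{covol}(\Lambda_B)\sum_{x\in\Lambda_B}u_B(x+y)$ is $O(r)$-Lipschitz. Its Fourier coefficients are $\hat u_B(\xi_{B,k})$, where $\hat u_B(\xi)=\int u_B(x)e^{-i\xi\cdot x}dx$. Convolving it with a rescaled Schwartz kernel of integral one and spectrum in $\{|\xi|\le r^{-6}\}$ changes it by $O(r^7)$. Hence the error of the plan is
$$\lesssim\ r^5+\sum_{0<|k|\le r^{-4}}\ \sum_B|\hat u_B(\xi_{B,k})|.\tag{11}$$
Fix $k$, and write $\xi:=\xi_{B,k}$, so that $|\xi|\ge r^{-2}|k|$. In the sense of distributions,
$$\Delta u_B=1_{\{q_B>0\}}\Delta(\chi_Bq_B)+\chi_B|\nabla q_B|\,\mathcal H^1|_{\{q_B=0\}},\tag{12}$$
where $\mathcal H^1$ is arc length. We bound the Fourier transforms of both terms at $\xi$, ignoring the trivial case $q_B=0$.

If $q_B$ has no zero in $2B$, the first term is smooth, and three integrations by parts give $O(r^3)$. Otherwise, by (A3), it is a function of total variation $O(\|q_B\|_{2B}/r)$, which gives $O(r\|q_B\|_{2B})$. In this case $\|q_B\|_{2B}\lesssim o_{2B}+r^5$, and either $|f|\le Cr^5$ on $2B$ or one of $f\pm Cr^5$ has a zero there. The squares $2B$ form four non-overlapping families, so (10) shows that these norms sum to $O(1)$. Thus the first terms contribute $O(r)$ in total.

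In the second term, the points with $|\nabla q_B|<r^2$ also contribute $O(r)$ in total. For $G=r^2,2r^2,4r^2,\dots$, consider the part of the curve in $2B$ where $G\le|\nabla q_B|<2G$. By (A3) it splits into $O(1)$ arcs of length $O(r)$, on each of which $|\nabla q_B|$ and the tangential component of $\xi$ are monotone. By (A4) such an arc contributes $O(Gr\min\{1,r/\eta_0\})$, where $\eta_0$ is the infimum of $|\sin\angle(\nabla q_B,\xi)|$ on the arc.

Let $n(G,\eta)$ be the number of squares $B$ for which some $x\in2B$ satisfies
$$q_B(x)=0,\qquad|\nabla q_B(x)|\ge G,\qquad|\sin\angle(\nabla q_B(x),\xi_{B,k})|\le\eta.\tag{13}$$
We have shown that
$$\sum_B|\xi_{B,k}|^2|\hat u_B(\xi_{B,k})|\lesssim r+M\sum_{G\lesssim1}\ \sum_{\eta\in\{r,Mr,\dots,1\}}\frac{Gr^2}\eta\,n(G,\eta).\tag{14}$$

*Step 4: counting aligned squares.* Let $\ell_0$ be the largest power of $1/M$ with $\ell_0^2\le G/M$. Then $\ell_0^{-2}\le M^3/G$. Suppose that $B$ and $x$ satisfy (13), and let $B'\supset B$ be an $M$-adic square of side $\ell$ with $Mr\le\ell\le\ell_0$. Taylor's formula gives
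$$|q_{B'}(x)|\lesssim\ell^5,\qquad|\nabla q_{B'}(x)-\nabla q_B(x)|\lesssim\ell^4.$$
The second derivatives of $q_{B'}$ are bounded near $X$, and $\ell^5/G\le G\ell/M^2$. For large $M$, moving from $x$ parallel to $\nabla q_{B'}(x)$ by $O(\ell^5/G)$ therefore leads to a zero $x'$ of $q_{B'}$ with
$$|x'-x|\lesssim\ell/M,\qquad|\nabla q_{B'}(x')-\nabla q_B(x)|\lesssim G\ell/M.$$
By (A3), at most $CM$ children of $B'$ contain a square satisfying (13).

If $\eta\le\ell/M$ we can say more. There is then a $t'$ with $|t'-t_B|\lesssim\ell/M$ and $(x',t')\in\Gamma(q_{B'},k)$. So this curve comes within $C_1\ell/M$ of $K_{B''}$, where $B''$ is the child containing $B$ and $C_1$ does not depend on $M$. By Step 1, at most $C\log M$ children qualify.

The condition $\eta\le\ell/M$ fails on at most $\log_M(\eta/r)$ levels. Multiplying over the levels below $\ell_0$ gives
$$n(G,\eta)\le M^3G^{-1}(C\log M)^J\,\eta/r.$$
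If $\ell_0\le r$, this holds trivially, since there are only $r^{-2}$ squares.

Inserting this bound in (14), and then in (11), bounds the error by $C_MJ^3(C\log M)^Jr^5$. The plan has $O(r^{-4})$ points, and $(C\log M)^J=r^{-\log(C\log M)/\log M}$. It remains to choose $M$ large in terms of $\varepsilon$, and then $J$ as large as $m$ allows. ∎

## 6. Discussion

For reference distributions with bounded density on the cube, our results lead to three conclusions.

- Independent artificial samples are polynomially suboptimal for approximating the objective of the DLD-SVM, for every Sobolev kernel and every fixed Gaussian kernel.
- The kink of the hinge loss leaves the worst-case exponent unchanged exactly when $s\le s^*$. Beyond this value additional smoothness helps only slowly, and negative weights do not improve the order.
- The optimal exponent can depend on the reference distribution, even among continuous densities between $1/2$ and $3/2$. Theorems 11 and 13 show this for $d=2$ and $s>6$.

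Our lower bounds concern uniform approximation of the objective. They are not lower bounds on the classification risk, since a minimizer may be accurate even if the objective is poorly approximated elsewhere. The constants may grow quickly with $d$, and the plans are obtained by the probabilistic method, so we make no claim about practical sample sizes.

We do not know whether the logarithm at $s=s^*$ is needed, or whether Theorem 8 extends to singular distributions. The exponent of the uniform distribution for $s>s^*$ also remains open outside the range of Theorem 13.

## Appendix A. Standard Facts

**(A1) Local polynomial approximation** (Birman and Solomjak, 1967; Dupont and Scott, 1980). Let $d\ge1$, $s>d/2$ and $g\in H^s(\mathbb R^d)$. There is a function $W\ge0$ with $\int W\lesssim\|g\|_{H^s}^2$ such that every cube $B$ of side $\ell\le1$ satisfies
$$\inf_{\deg p\le\lfloor s\rfloor}\|g-p\|_B^2\lesssim\ell^{2s-d}\int_BW.$$
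Here $W$ is the integrand of the squared Sobolev seminorm. For fractional $s$ it is the Slobodeckij integrand, integrated in one variable.

**(A2) Sums of bumps.** Let $u$ be a sum of $n$ disjointly supported translates of $\chi(\cdot/\ell)$, where $\ell\le1$ and $\chi$ is a fixed smooth function with compact support. Then $\|u\|_{H^t}^2\lesssim n\ell^{d-2t}$ for each fixed $t\ge0$. This is immediate for integer $t$ and follows from Hölder's inequality otherwise.

**(A3) Polynomials and semialgebraic sets** (Yomdin and Comte, 2004; Basu et al., 2006). On a cube $B$ of side $\ell$, polynomials of bounded degree satisfy $\|\nabla p\|_B\lesssim\operatorname{osc}_Bp/\ell$. For sets and functions defined by first-order formulas of bounded length in polynomials of bounded degree, the following hold uniformly in the coefficients:

- A set of dimension at most $j$ comes within $C\ell/M$ of $O(M^j)$ of the grid subcubes of $B$ of side $\ell/M$.
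- A curve has length $O(\ell)$ in $B$. It splits there into $O(1)$ points and smooth arcs on which a bounded number of given such functions are monotone.
- Any $n\ge2$ such subsets of a space of fixed dimension produce $n^{O(1)}$ membership patterns.

**(A4) Van der Corput's lemma** (Stein, 1993, Chapter VIII). If $\varphi'$ is monotone and $|\varphi'|\ge\omega>0$ on an interval, then $|\int ae^{i\varphi}|\lesssim\omega^{-1}(\sup|a|+\int|a'|)$ on that interval.

## Appendix B. Proof of Lemma 6

**Proof of i)** We first consider a function $u=\varphi+b$ of one variable with $\|\varphi\|_{H^s(\mathbb R)}=V$. For $G>0$ let
$$E:=\{t\in[0,1]:|u'(t)|\ge G,\ |u(t)|\le16d\,\ell G\}.$$
We claim that $E$ is empty unless $G\lesssim V$, and that in this case it can be covered by $O((V/G)^{1/(s-1)})$ intervals of length $\ell$.

The first assertion is the Sobolev embedding. For the second, apply (A1) to $\varphi'\in H^{s-1}(\mathbb R)$. Cut $[0,1]$ into at most $2n$ intervals, each having length at most $1/n$ and carrying at most a fraction $1/n$ of $\int W$. On each of them $u'$ is within $CVn^{-(s-1)}$ of a polynomial $P$ of bounded degree. Choose $n\lesssim(V/G)^{1/(s-1)}$ so that this error is at most $G/4$.

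Within each interval, $E$ lies in $\{|P|\ge G/2\}$, which has $O(1)$ components. On a component $u$ is monotone with $|u'|\ge G/4$, so $|u|\le16d\,\ell G$ holds on an interval of length $O(\ell)$. This proves the claim.

Now let $f=g+b\in\mathcal F$. Call a crossed cube *rough* if $o_B\le16d\,a_B$, and *regular* otherwise. By (2), the rough cubes satisfy $\sum o_B^2\lesssim\ell^{2s-d}\le\ell^{3-d}$. The number of rough cubes with $o_B\ge\ell G$ is therefore
$$\lesssim\ell^{-d}\min\{1,\ell^{2s-2}G^{-2}\}\le\ell^{1-d}G^{-1/(s-1)}.$$

Let $B$ be regular with $\ell G\le o_B<2\ell G$. Since $\operatorname{osc}_Bp_B\ge o_B/2$, the polynomial $p_B$ changes by at least $o_B/(2d)$ along some axis-parallel segment in $B$. By the gradient bound in (A3), it changes by at least $o_B/(4d)$ along a set of parallel segments in $B$ of $(d-1)$-dimensional measure $\gtrsim\ell^{d-1}$. Along each of these $f$ changes by at least $o_B/(8d)$. Hence almost every corresponding line contains a point of $B$ where the derivative along the line is at least $G/(8d)$ in absolute value and $|f|\le2\ell G$.

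Let $V_j(y)$ be the $H^s(\mathbb R)$-norm of $g$ on the line in direction $j$ with remaining coordinates $y$. By Plancherel's theorem, $\int V_j^2\lesssim1$. Apply the claim with $G/(8d)$ on each line and integrate. The number $n(G)$ of regular cubes with $\ell G\le o_B<2\ell G$ then satisfies
$$n(G)\lesssim\ell^{1-d}\sum_{j=1}^d\int_{[0,1]^{d-1}}\big(V_j(y)/G\big)^{1/(s-1)}\,1_{\{G\le CV_j(y)\}}\,dy.$$
Summing over $G,2G,4G,\dots$ gives the first estimate. Multiplying by $4\ell^2G^2$ and summing over all dyadic $G$ gives the second. ∎

**Proof of ii)** Let $T(\ell)$ be the sum of $o_B$ over all crossed dyadic cubes of side $\ell$. Divide a crossed cube $B$ into $M^d$ equal subcubes, where $M$ is a power of two, and let $A$ be a crossed subcube. Then $|p_B|\le a_B$ at some point of $A$.

If this inequality holds on all of $A$, then $o_A\le4a_B$. Otherwise $p_B$ is non-constant and takes one of the values $\pm a_B$ in $A$. By (A3) this happens for $O(M^{d-1})$ subcubes, and each of them has $o_A\le Co_B/M+2a_B$. Together with (2) we obtain
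$$T(\ell/M)\le CM^{d-2}T(\ell)+CM^d\ell^{s-d},$$
where $C$ does not depend on $M$.

Since $s<2$, we can fix $M$ with $CM^{s-2}\le1/2$. As $T(1)\lesssim1$, induction gives $T(\ell)\lesssim\ell^{s-d}$ for all powers $\ell$ of $1/M$. One more step with a smaller $M$ covers the remaining dyadic values. ∎

## References

M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, pages 25–32. Cambridge University Press, 1990.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

J. Beck and W. W. L. Chen. Irregularities of point distribution relative to half-planes I. *Mathematika*, 40:102–126, 1993.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2:295–317, 1967.

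G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.*, 64:25–31, 1988.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

S. Haber. Stochastic quadrature formulas. *Math. Comp.*, 23:751–764, 1969.

E. D. Kosov and V. N. Temlyakov. Bounds for the sampling discretization error and their applications to the universal sampling discretization. arXiv:2312.05670, 2023.

T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177:55–73, 1996.

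E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, 1981.

P. Shmerkin and V. Suomala. Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.*, 251, 2018.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

I. Steinwart, D. Hush, and C. Scovel. A classification framework for anomaly detection. *J. Mach. Learn. Res.*, 6:211–232, 2005.

V. N. Temlyakov. Sampling discretization error of integral norms for function classes. *J. Complexity*, 54:101408, 2019.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
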